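\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Many overdetermination conditions with one rough control]{Arbitrarily many overdetermination conditions with one rough control for the Kawahara equation}
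\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Kawahara equation on a bounded interval with a force $f(t)g(x)$. The profile $g$ is fixed and satisfies a resonance condition, which holds for Weierstrass functions, for generic continuous functions and for almost every Brownian path. We prove that the single scalar control $f$ can enforce exactly any finite number of integral overdetermination conditions, for compatible data of any size and on any time interval. The weights are linearly independent elements of the domain of the adjoint operator that are orthogonal to $g$, and $f$ is the derivative of a continuous function. For two or more conditions the orthogonality is necessary, and the result is false for the linear equation. For a Weierstrass profile of exponent $\alpha\in(0,1)$, the primitive of $f$ can be taken H\"older continuous of any exponent below $(1-\alpha)/5$ and, for generic targets, of no exponent above this value. For every resonant profile, controls of the same kind steer any $L^2$ state to any smooth compactly supported state in any time, while the solution stays close in $H^{-1}$ to a prescribed path.
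\end{abstract}
\maketitle

\section{Introduction}

\subsection{Setting of the problem}
The Kawahara equation \cite{Ka} models long waves in regimes where fifth order dispersion cannot be neglected. Given $T,L>0$, we study it in $Q_T=(0,T)\times(0,L)$ in the form
\begin{equation}\label{eq}
\begin{cases}
u_t+u_x+u_{xxx}-u_{xxxxx}+uu_x=f(t)g(x)&\text{in }Q_T,\\
u(t,0)=u(t,L)=u_x(t,0)=u_x(t,L)=u_{xx}(t,L)=0&\text{in }(0,T),\\
u(0,x)=u_0(x)&\text{in }(0,L).
\end{cases}
\end{equation}
The profile $g\in L^\infty(0,L)$ is fixed, and the real function $f$ of time is the only control. The solution is required to satisfy $N$ \emph{integral overdetermination conditions}
\begin{equation}\label{IO}
\int_0^Lu(t,x)\omega_j(x)\,dx=\varphi_j(t),\qquad t\in[0,T],\quad j=1,\dots,N,
\end{equation}
with given weights $\omega_j$ and targets $\varphi_j$.

Capistrano-Filho and de Sousa \cite{CS} solved this problem for $N=1$, assuming that $\int_0^Lg\omega_1\,dx\neq0$ and that the data or the time are small. They proposed \eqref{IO} as a new way of controlling dispersive equations. One average says little about the state, so it is natural to ask how much a single function of time can really prescribe.

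\medskip
\noindent\textbf{Problem I.} Can one scalar control enforce \eqref{IO} with $N\ge2$, for arbitrary targets and without any smallness?

\medskip
\noindent\textbf{Problem II.} Can one scalar control guide all the averages of $u$ at once, and also bring $u$ to a prescribed final state?

\medskip
Counting unknown functions suggests a negative answer, and for the linear equation the count is correct. We show that for the nonlinear equation both answers are positive when $g$ is rough in a suitable sense and $f$ is allowed to be a distribution. Problem I is solved for weights orthogonal to $g$, which is precisely the case excluded in \cite{CS}. In Problem II the guidance is approximate, and the final state is reached exactly if it belongs to a certain dense set.

\subsection{Bibliographical comments}

\subsubsection{Overdetermination results}
Conditions of the type \eqref{IO} come from the theory of inverse problems \cite{POV}. They were used for the KdV equation by Faminskii \cite{Fa}, and for the Kawahara equation in \cite{CS} and, on unbounded domains, in \cite{CSG}. The closest work on Problem I is that of Balashov and Faminskii \cite{BF}, who treat general odd-order systems with any number $N$ of conditions. They use $N$ controls, assume that the matrix of products of profiles and weights is invertible, and require small data or small time.

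\subsubsection{Controllability results}
Local controllability of fifth order KdV equations is known with boundary controls \cite{GG} and with distributed controls depending on $(t,x)$ \cite{ZZ}. The idea that a quadratic term can supply missing control directions underlies the method of Agrachev and Sarychev \cite{AS}. With this method, Ahamed and Mondal \cite{AM} proved global approximate controllability of the periodic Kawahara equation by two scalar controls. The closest work on Problem II is that of Rissel and Tucsnak \cite{RT}. In finite dimension, they show that underactuated linear systems cannot follow arbitrary paths, while a class of quadratic systems can do so approximately, in a metric that is weak in time. We know of no earlier result for a dispersive equation in which more outputs than controls are prescribed exactly.

\subsubsection{Origin of the method}
The mean force exerted by a wave train is the radiation stress of Longuet-Higgins and Stewart \cite{LS}. Removing an error by adding successively faster waves is the convex integration scheme of Nash \cite{Na} and of De Lellis and Sz\'ekelyhidi \cite{DS}. For dispersive equations, related iterations produce non-unique weak solutions \cite{Ch,GMPR}. Here, in contrast, the iteration takes place in a uniqueness class, and every wave has to be emitted by the one profile $g$.

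\subsection{Notations and main results}
We use the following notation.
\begin{itemize}
\item[i.] $H=L^2(0,L)$ has norm $\|\cdot\|$, and $H^{-j}$ is the dual of $H^j_0(0,L)$, with norm $\|\cdot\|_{-j}$. All pairings in $x$ are written $\ip\cdot\cdot$. We abbreviate $L^p(E)=L^p(0,T;E)$ and $C(E)=C([0,T];E)$.
\item[ii.] $P=\partial_x+\partial_x^3-\partial_x^5$. As in \cite{CS}, the weights belong to
\[
\cJ=\{\omega\in H^5(0,L)\cap H^2_0(0,L):\ \omega''(0)=0\}.
\]
\item[iii.] For $0\le\beta<1$, the control space is
\[
\cU_\beta=\{f=\eta':\ \eta\in C^\beta[0,T],\ \eta(0)=0\},\qquad |f|_\beta=\|\eta\|_{C^\beta[0,T]}.
\]
In particular $L^1(0,T)\subset\cU_0$.
\item[iv.] The solution spaces are $\cY_p=L^{2p}(H)\cap C(H^{-1})$ for $2\le p<\infty$, and $\cY_\infty=C(H)$.
\item[v.] Given $u_0\in H$ and $\omega\in\cJ$, the sets of compatible targets are
\begin{align*}
\cT_p(\omega)&=\{\varphi\in W^{1,p}(0,T):\ \varphi(0)=\ip{u_0}\omega\},\qquad 2\le p<\infty,\\
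\cT_\infty(\omega)&=\{\varphi\in C^1[0,T]:\ \varphi(0)=\ip{u_0}\omega,\ \varphi'(0)=\ip{u_0}{P\omega}+\tfrac12\ip{u_0^2}{\omega'}\}.
\end{align*}
\end{itemize}

A \emph{solution} of \eqref{eq} with control $f=\eta'\in\cU_0$ is a function $u\in\cY_2$ such that
\begin{equation}\label{weak}
\ip{u(t)}\omega=\ip{u_0}\omega+\eta(t)\ip g\omega+\int_0^t\Big(\ip u{P\omega}+\frac12\ip{u^2}{\omega'}\Big)ds
\end{equation}
for all $\omega\in\cJ$ and $t\in[0,T]$. Each control has at most one solution, and for $f\in L^2(0,T)$ it is the usual mild solution (Lemma \ref{wp}).

The assumption on the profile concerns its partial Fourier integrals
\[
G_k(x)=\int_x^Lg(y)e^{-iky}\,dy .
\]

\begin{definition}\label{res}
Let $0\le\beta<1/5$. A real function $g\in L^\infty(0,L)$ is \emph{$\beta$-resonant} if there are $k_n\to+\infty$ and $\lambda_n\in\mathbb C$ such that
\[
\lambda_nG_{k_n}(x)\to L-x\ \text{ uniformly on }[0,L],\qquad |\lambda_n|\,k_n^{5\beta-1}\to0 .
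\]
\end{definition}

Informally, $g$ contains pure tones of arbitrarily high frequency $k$, with amplitudes much larger than $k^{5\beta-1}$. The model is the Weierstrass function
\begin{equation}\label{W}
g_\alpha(x)=\sum_{n\ge0}b^{-\alpha n}\cos(b^nx),\qquad b>1,\quad 0<\alpha<1,
\end{equation}
which is $\beta$-resonant for $\beta<(1-\alpha)/5$. A generic continuous function is $\beta$-resonant for all $\beta<1/5$, and almost every Brownian path is $0$-resonant (Lemma \ref{ex}).

The first theorem answers Problem I.

\begin{theorem}\label{main}
Let $T,L>0$, $p\in[2,\infty]$ and $u_0\in L^2(0,L)$, and let $g$ be $\beta$-resonant. Let $N\ge1$, and let $\omega_1,\dots,\omega_N\in\cJ$ be linearly independent and satisfy
\begin{equation}\label{orth}
\int_0^Lg\,\omega_j\,dx=0,\qquad j=1,\dots,N .
\end{equation}
Then, for all $\varphi_j\in\cT_p(\omega_j)$ and all $\eps>0$, there is a control $f\in\cU_\beta$ with $|f|_\beta<\eps$ such that \eqref{eq} has a solution $u\in\cY_p$ satisfying the $N$ conditions \eqref{IO}. Moreover, $(f,u)$ is the limit in $\cU_\beta\times\cY_p$ of a sequence of smooth controls and their solutions.
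\end{theorem}

The second theorem answers Problem II. It needs no orthogonality, and its weights $\psi_i$ may represent, for instance, the total mass or the masses of subintervals.

\begin{theorem}\label{main2}
Let $T,L>0$ and let $g$ be $\beta$-resonant. Let $U\in C([0,T];L^2(0,L))$ be any path, $u_0=U(0)$, $\psi_1,\dots,\psi_J\in L^2(0,L)$ and $\eps>0$. Consider the estimate
\begin{equation}\label{close}
\max_{t\in[0,T]}\Big(\|u(t)-U(t)\|_{-1}+\sum_{i=1}^J|\ip{u(t)-U(t)}{\psi_i}|\Big)<\eps .
\end{equation}
\begin{itemize}
\item[1.] Suppose that $U(T)$ belongs to $C_c^\infty(0,L)$, or is the value at time $T$ of some uncontrolled solution. Then there is $f\in\cU_\beta$ such that \eqref{eq} has a solution $u\in C([0,T];L^2(0,L))$ satisfying \eqref{close} and $u(T)=U(T)$.
\item[2.] For arbitrary $U(T)$, there is $f\in C_c^\infty(0,T)$ whose solution satisfies \eqref{close} and $\|u(T)-U(T)\|<\eps$.
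\end{itemize}
\end{theorem}

The third theorem shows that the nonlinearity, the orthogonality and the roughness all play an essential role in Theorem \ref{main}.

\begin{theorem}\label{sharp}
Let $g\in L^\infty(0,L)$, $u_0\in L^2(0,L)$ and $\omega_1,\omega_2\in\cJ$.
\begin{itemize}
\item[1.] If the term $uu_x$ is removed from \eqref{eq}, then some pair in $\cT_2(\omega_1)\times\cT_2(\omega_2)$ is not even a uniform limit of outputs $(\ip u{\omega_1},\ip u{\omega_2})$ produced by controls in $\cU_0$.
\item[2.] If $\ip g{\omega_1}\ne0$, then the output $\ip u{\omega_1}$ of a solution of \eqref{eq} determines both $f\in\cU_0$ and $u$. Hence \eqref{orth} is necessary in Theorem \ref{main} when $N\ge2$.
\item[3.] Let $\ip g{\omega_1}=0$, and suppose that $\|G_k\|_{L^\infty}\le Ck^{-\alpha}$ for all $k\ge1$, where $0\le\alpha\le1$. If $\beta>(1-\alpha)/5$ and $p\in[2,\infty]$, then the targets in $\cT_p(\omega_1)$ attained by solutions of \eqref{eq} with controls in $\cU_\beta$ form a meagre subset of $\cT_p(\omega_1)$.
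\end{itemize}
\end{theorem}

The bound on $G_k$ holds with $\alpha=1$ if $g$ has bounded variation, by integration by parts. It holds with exponent $\alpha$ if $g\in C^\alpha[0,L]$, by the substitution $y\mapsto y+\pi/k$. Since $g_\alpha\in C^\alpha$ \cite{Ha}, we obtain a sharp threshold.

\begin{corollary}
Let $g=g_\alpha$ be given by \eqref{W}, and let $u_0$, $p$ and the weights be as in Theorem \ref{main}. If $0\le\beta<(1-\alpha)/5$, all compatible targets are attained by controls in $\cU_\beta$. If $\beta>(1-\alpha)/5$, this fails, already for $N=1$.
\end{corollary}

\subsection{Heuristic of the article and further comments}

\subsubsection{Heuristic of the article}
It is easy to write down a function $U$ that satisfies \eqref{IO} and solves the uncontrolled equation up to an error $-R_x$. We call $R$ a \emph{stress}. The aim is to replace it by the local mean of $z^2/2$, where $z$ is a fast wave created by the control.

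Let $f$ oscillate at the time frequency of the linear wave with wave number $k_n+\kappa$. The tone $k_n$ of $g$ then emits a wave that travels to the left, with envelope proportional to $\int_x^Le^{-i\kappa y}dy$. Its stress is a positive multiple of
\begin{equation}\label{shape}
1-\cos\kappa(L-x).
\end{equation}
By Definition \ref{res}, this wave dominates the rest of the response. The time frequency of the control therefore selects the spatial shape of a force.

Only positive combinations of the functions \eqref{shape} are available. They suffice because every test function satisfies $\omega'(L)=0$: adding one constant to all the cosine coefficients of $R$ adds, up to a constant function, a Dirac mass at $x=L$, which \eqref{weak} does not see. With $M$ waves, the relative error is of order $M^{-1/2}$ and the energy is of order $M$ times the size of $R$. These two rates allow us to iterate until no error is left.

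\subsubsection{Further comments}
\begin{itemize}
\item As $\eps$ is arbitrary, Theorem \ref{main} gives infinitely many controls whenever $f=0$ does not already yield \eqref{IO}. In the language of inverse problems, finitely many measurements orthogonal to a resonant profile do not determine a source in $\cU_\beta$.
\item For $p<\infty$, the existence of the control in Theorem \ref{main} extends to the nonhomogeneous boundary data of \cite{CS}; see Remark \ref{nonhom}.
\item We do not claim that every $f\in\cU_\beta$ has a solution, nor that our solutions remain bounded in $L^2$ as $\eps\to0$. The endpoint $\beta=(1-\alpha)/5$, boundary controls, and Theorem \ref{main2} for smooth profiles are not treated.
\end{itemize}

\subsection{Outline of the work}
Section \ref{S2} collects the well-posedness facts that we need. Section \ref{S3} contains the examples of resonant profiles and three auxiliary lemmas. Theorems \ref{main} and \ref{main2} are proved in Section \ref{S4}, and Theorem \ref{sharp} in Section \ref{S5}.

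\section{The Kawahara equation: well-posedness results}\label{S2}

\subsection{Linear case}
Let $A=-P$ with domain $D(A)=\{v\in H^5\cap H_0^2:\ v''(L)=0\}$. This operator is closed, and its adjoint is $A^*=P$ with domain $\cJ$. Since $\ip{Av}v=-\frac12v''(0)^2$ and $\ip{A^*\omega}\omega=-\frac12\omega''(L)^2$, it generates a contraction semigroup $e^{tA}$ on $H$.

For $v\in L^2(H)\cap C(H^{-1})$, we write $\cL v=F$ if
\begin{equation}\label{L}
\frac d{dt}\ip v\omega=\ip v{P\omega}+\ip F\omega\quad\text{in }\mathcal D'(0,T),\quad\text{for every }\omega\in\cJ .
\end{equation}
Thus $\cL v=v_t+Pv$ for regular functions with values in $D(A)$. We will often use that
\begin{equation}\label{emb}
\|R_x\|_{-2}\le C\|R\|_{-1}\le C\|R\|_{L^1(0,L)} .
\end{equation}
The first lemma is the standard Kato smoothing estimate; compare \cite[Lemma 2.2]{BF}.

\begin{lemma}\label{kato}
For $v_0\in H$ and $F\in L^2(H^{-2})$, there is a unique $v\in L^2(H)\cap C(H^{-1})$ with $\cL v=F$ and $v(0)=v_0$. It belongs to $C(H)\cap L^2(H_0^2)$, and
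\begin{equation}\label{K}
\|v(t)\|^2+\int_0^t\|v_{xx}\|^2ds\le C\|v_0\|^2+C\int_0^t\|F\|_{-2}^2\,ds,\qquad t\in[0,T].
\end{equation}
We write $v=e^{tA}v_0+\cS F$.
\end{lemma}

\begin{proof}
For $v_0\in D(A)$ and $F\in C_c^\infty(Q_T)$, Duhamel's formula gives a classical solution. Multiplying the equation by $2(1+x)v$, we get
\[
\frac d{dt}\int_0^L(1+x)v^2dx+5\|v_{xx}\|^2+3\|v_x\|^2+v_{xx}(t,0)^2=\|v\|^2+2\ip F{(1+x)v}.
\]
The last term is at most $\|v_{xx}\|^2+C\|F\|_{-2}^2$. Gronwall's lemma gives \eqref{K}, and existence follows by density.

For uniqueness, let $F=0$, $v_0=0$ and $V(t)=\int_0^tv\,ds$. Then $\ip{v(t)}\omega=\ip{V(t)}{A^*\omega}$ for all $t$ and all $\omega\in\cJ$. Whenever $v(t)\in H$, this means that $V(t)\in D(A)$ and $AV(t)=v(t)$. Hence $\frac d{dt}\|V\|^2=2\ip{AV}V\le0$ almost everywhere, and $V=0$.
\end{proof}

\subsection{Nonlinear case}
Put
\[
\cN_u(w)=\cL w+\big(uw+\tfrac12w^2\big)_x,\qquad \cN=\cN_0 .
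\]
Then \eqref{weak} says that $\cN(u)=fg$ and $u(0)=u_0$. Note the identity
\begin{equation}\label{add}
\cN_u(w+\tilde w)=\cN_u(w)+\cN_{u+w}(\tilde w).
\end{equation}

\begin{lemma}\label{wp}
Let $u_0\in H$.
\begin{itemize}
\item[(a)] For $f\in\cU_0$, problem \eqref{eq} has at most one solution.
\item[(b)] For $f\in L^2(0,T)$, it has a solution in $C(H)\cap L^2(H^2_0)$.
\item[(c)] Let $u^n\in C(H)$ be bounded in $L^2(H)$, with $u^n(0)=u_0$ and $\cN(u^n)=f^ng-R^n_x$, where $f^n\in L^2(0,T)$ and $R^n\to0$ in $L^2(L^1)$. If $y^n$ is the solution with control $f^n$, then $y^n-u^n\to0$ in $C(H)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The difference $w=u-\tilde u$ of two solutions satisfies $\cL w=-\frac12((u+\tilde u)w)_x\in L^2(H^{-2})$. By Lemma \ref{kato}, $w\in C(H)$ and $\|w(t)\|^2\le C\int_0^t\|u+\tilde u\|^2\|w\|^2ds$. So $w=0$.

(b) By \eqref{emb} and \eqref{K}, the map $u\mapsto e^{tA}u_0+\cS(fg-\frac12(u^2)_x)$ is a contraction on a ball of $C([0,t_0];H)$, where $t_0$ depends only on a bound for $\|u_0\|+\|f\|_{L^2}$. Its fixed point lies in $L^2(0,t_0;H^2_0)$. Hence $uu_x\in L^1(0,t_0;H)$ and $\ip{uu_x}u=0$. Since $A$ is dissipative, $\|u(t)\|\le\|u_0\|+\|g\|\int_0^t|f|\,ds$, and the solution extends to $[0,T]$.

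(c) The function $w=y^n-u^n$ satisfies $\cL w=(R^n-u^nw-\frac12w^2)_x$, so
\[
\|w(t)\|^2\le C\|R^n\|_{L^2(L^1)}^2+C\int_0^t\big(\|u^n\|^2+\|w\|^2\big)\|w\|^2ds .
\]
As long as $\|w\|\le1$, Gronwall's lemma gives $\|w(t)\|\le C'\|R^n\|_{L^2(L^1)}$, with $C'$ independent of $n$. By continuity, this bound holds on all of $[0,T]$ when $n$ is large.
\end{proof}

\section{Auxiliary results}\label{S3}

We begin with the examples announced in the introduction.

\begin{lemma}\label{ex}
\begin{itemize}
\item[(a)] The function $g_\alpha$ in \eqref{W} is $\beta$-resonant for $0\le\beta<(1-\alpha)/5$.
\item[(b)] The functions that are $\beta$-resonant for all $\beta\in[0,1/5)$ form a residual subset of $C[0,L]$.
\item[(c)] Almost every Brownian path on $[0,L]$ is $0$-resonant.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $k_n=b^n$. For $m\ne n$ we have $|b^m-b^n|\ge(1-1/b)k_n$. Integrating term by term gives $G_{k_n}(x)=\frac12k_n^{-\alpha}(L-x)+O(k_n^{-1})$, uniformly in $x$. Take $\lambda_n=2k_n^\alpha$.

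(b) Let $O_m$ be the set of $g$ such that $\|\lambda G_k-(L-x)\|_{L^\infty}<1/m$ for some $k>m$ and $|\lambda|<k^{1/m}$. This set is open. For any $g_0\in C[0,L]$ and $\eps>0$, it contains $g_0+\eps\cos kx$ when $k$ is large: take $\lambda=2/\eps$ and use the Riemann--Lebesgue lemma, which is uniform in the endpoint $x$. So $O_m$ is dense. Every element of $\bigcap_mO_m$ has the required property.

(c) Let $g=B$ be a Brownian motion. For $k\in\mathbb N$, put
\[
Z_k(x)=\int_x^Le^{-iky}dB(y)=ikG_k(x)+B(L)e^{-ikL}-B(x)e^{-ikx}.
\]
These Gaussian processes are tight in $C([0,L];\mathbb C)$, because $\mathbb E|Z_k(x)-Z_k(x')|^4\le C|x-x'|^2$. Computing covariances, we see that they converge in law to $2^{-1/2}(B_1+iB_2)(L-x)$, where $B_1,B_2$ are independent Brownian motions. The support of this law contains the function $m(L-x)$ for every $m\in\mathbb N$. Hence the event
\[
\Omega_m=\Big\{\liminf_{k\to\infty}\|Z_k-m(L-x)\|_{L^\infty}\le1\Big\}
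\]
has positive probability. By the Riemann--Lebesgue lemma, $\Omega_m$ is invariant under all Cameron--Martin translations of $B$. An event with this invariance has probability $0$ or $1$ \cite[Section 2.5]{Bo}, so $\mathbb P(\Omega_m)=1$. Almost surely, we can therefore choose $k_m\ge m$ such that $\lambda_m=ik_m/m$ satisfies
\[
\|\lambda_mG_{k_m}-(L-x)\|_{L^\infty}\le(2+2\|B\|_{L^\infty})/m .\qedhere
\]
\end{proof}

Let $\tau(k)=k^5+k^3-k$, so that $\partial_t+P$ annihilates $e^{i(kx+\tau(k)t)}$. The next lemma describes the response to a force that oscillates with frequency $\tau(k)$.

\begin{lemma}\label{resolvent}
Let $g\in L^\infty(0,L)$. For all large $k$, there is a complex-valued $\Phi_k\in D(A)$ such that $i\tau(k)\Phi_k+P\Phi_k=g$ and
\[
\big\|\tau'(k)\Phi_k-e^{ikx}G_k\big\|\le C\big(k^{-1}\|g\|_{L^\infty}+k^{-1/2}|G_k(0)|\big).
\]
\end{lemma}

\begin{proof}
Let $q(\mu)=i\tau(k)+\mu+\mu^3-\mu^5$. Since $k^{-5}q(k\nu)\to i-\nu^5$, for large $k$ the roots $\mu_0,\dots,\mu_4$ of $q$ are simple and can be numbered so that
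\[
\mu_0=ik,\qquad \mu_j/k\to ie^{2\pi ij/5}.
\]
Thus, for some $c>0$, we have $\re\mu_j\le-ck$ for $j=1,2$ and $\re\mu_j\ge ck$ for $j=3,4$. The numbers $d_j=\tau'(k)/q'(\mu_j)$ satisfy $d_0=-1$ and $|d_j|\to1$.

Set $x_1=x_2=0$ and $x_0=x_3=x_4=L$. For constants $c_j$ to be chosen, define
\[
\phi_j(x)=c_je^{\mu_j(x-x_j)}+\int_{x_j}^xe^{\mu_j(x-y)}g(y)\,dy,\qquad \Phi_k=\sum_{j=0}^4\frac{\phi_j}{q'(\mu_j)} .
\]
The sum $\sum_j\mu_j^m/q'(\mu_j)$ equals $0$ for $0\le m\le3$ and $-1$ for $m=4$. As $\phi_j'=\mu_j\phi_j+g$, it follows that
\[
\tau'(k)\Phi_k^{(m)}=\sum_jd_j\mu_j^m\phi_j\quad(0\le m\le4),\qquad q(\partial_x)\Phi_k=g .
\]
The integral in $\phi_0$ equals $-e^{ikx}G_k(x)$. The other four integrals are bounded by $C\gamma$, where $\gamma=\|g\|_{L^\infty}/k$.

The five boundary conditions read
\[
\sum_jd_j(\mu_j/k)^m\phi_j(L)=0\quad(m=0,1,2),\qquad \sum_jd_j(\mu_j/k)^m\phi_j(0)=0\quad(m=0,1).
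\]
Since $\phi_j(x_j)=c_j$, the first group is a Vandermonde system for $d_0c_0,d_3c_3,d_4c_4$, and the second is one for $d_1c_1,d_2c_2$. Both matrices have uniformly bounded inverses. So any solution satisfies
\begin{align*}
|c_0|+|c_3|+|c_4|&\le C\gamma+Ce^{-ckL}(|c_1|+|c_2|),\\
|c_1|+|c_2|&\le C\big(\gamma+|G_k(0)|+|c_0|+|c_3|+|c_4|\big).
\end{align*}
For $g=0$ and large $k$, these inequalities force all $c_j$ to vanish. The $5\times5$ system is therefore uniquely solvable. Using $|G_k(0)|\le Lk\gamma$, we find
\[
|c_0|+|c_3|+|c_4|\le C\gamma,\qquad |c_1|+|c_2|\le C(\gamma+|G_k(0)|).
\]
Since $\|e^{\mu_jx}\|\le Ck^{-1/2}$ for $j=1,2$, the estimate follows.
\end{proof}

Fix $p\in[2,\infty]$. For $0<T'\le T$ and a Banach space $E$, let $\cE_p(T';E)$ be the closure of $C_c((0,T');E)$ in $L^p(E)$. For $p<\infty$, it consists of the $L^p$ functions that vanish for $t>T'$. For $p=\infty$, it consists of the continuous functions that vanish at $t=0$ and for $t\ge T'$. For stresses we write $\|R\|_p=\|R\|_{L^p(0,T;L^1(0,L))}$. Finally, put
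\[
\kappa_m=m\pi/L,\qquad s_m(x)=1-\cos\kappa_m(L-x),\qquad m\ge1 .
\]
The following lemma shows that positive combinations of the $s_m$ can imitate every stress.

\begin{lemma}\label{cone}
Let $\delta>0$, $M\in\mathbb N$, and $R\in\cE_p(T';L^1)$ with $\|R\|_p\le\delta$. There are real functions $\chi_1,\dots,\chi_M\in C_c^\infty(0,T')$ such that $\Sigma=\sum_{m=1}^M\chi_m(t)^2s_m(x)$ satisfies
\[
\|(R-\Sigma)_x\|_{L^p(H^{-2})}\le CM^{-1/2}\delta,\qquad \Big\|\sum_{m=1}^M\chi_m^2\Big\|_{L^p(0,T)}\le CM\delta,
\]
where $C$ depends only on $L$.
\end{lemma}

\begin{proof}
Fix $t$ and write $\gamma_m(x)=\cos\kappa_m(L-x)$. Define
\[
r_m=\frac2L\ip R{\gamma_m},\qquad \rho=\frac2L\|R\|_{L^1(0,L)},\qquad c_m=\rho-r_m\in[0,2\rho].
\]
Let $\omega\in H^2_0(0,L)$. Since $\omega'\in H^1$ has mean zero, we can write $\omega'=\sum_{m\ge1}b_m\gamma_m$, with $\frac L2\sum\kappa_m^2b_m^2=\|\omega''\|^2$. This series converges absolutely and uniformly, so
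\[
\sum_{m\ge1}b_m=\omega'(L)=0 .
\]
Consequently $\ip R{\omega'}=\frac L2\sum r_mb_m=-\frac L2\sum c_mb_m$. Also $\ip{s_m}{\omega'}=-\frac L2b_m$. By the Cauchy--Schwarz inequality,
\[
\Big|\Big\langle R-\sum_{m\le M}c_ms_m,\ \omega'\Big\rangle\Big|=\frac L2\Big|\sum_{m>M}c_mb_m\Big|\le C\rho M^{-1/2}\|\omega''\| .
\]
This proves both estimates with $c_m(t)$ in place of $\chi_m(t)^2$. To finish, note that $\sqrt{c_m}\in\cE_{2p}(T';\mathbb R)$, and take $\chi_m\in C_c^\infty(0,T')$ close enough to $\sqrt{c_m}$ in $L^{2p}(0,T)$.
\end{proof}

Let $\omega_1,\dots,\omega_N\in\cJ$ be linearly independent. Choose $e_j\in C_c^\infty(0,L)$ with $\ip{e_i}{\omega_j}=\delta_{ij}$, and put
\[
\Pi v=\sum_{j=1}^N\ip v{\omega_j}e_j .
\]
We allow $N=0$, in which case $\Pi=0$. The last lemma of this section converts a force in $H^{-2}$ into a stress in $L^1$, without changing the outputs or the final state.

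\begin{lemma}\label{corr}
Let $0<T'<T''\le T$ and $F\in\cE_p(T';H^{-2})$. There are $v\in\cE_\infty(T'';H)$ and $r\in\cE_p(T'';L^1)$ such that $\Pi v=0$, $\cL v=F-r_x$ and
\[
\|v\|_{C(H)}+(T''-T')\|r\|_p\le C\|F\|_{L^p(H^{-2})},
\]
where $C$ does not depend on $F$, $T'$ or $T''$.
\end{lemma}

\begin{proof}
Take a smooth $\theta:[0,T]\to[0,1]$ that equals $1$ on $[0,T']$, vanishes near $[T'',T]$, and satisfies $|\theta'|\le2/(T''-T')$. Then $y=\theta\cS F$ satisfies $\cL y=F+\theta'\cS F$. By \eqref{L}, the functions $q_j=\ip y{\omega_j}$ have derivatives
\[
q_j'=\ip y{P\omega_j}+\ip{F+\theta'\cS F}{\omega_j}\in\cE_p(T'';\mathbb R).
\]
Set
\[
v=y-\Pi y,\qquad r=\int_0^x\Big(\sum_j(q_j'e_j+q_jPe_j)-\theta'\cS F\Big)dx' .
\]
Then $\cL v=F-r_x$, and the bounds follow from Lemma \ref{kato}.
\end{proof}

\section{Internal control}\label{S4}

Throughout this section, $g$ is $\beta$-resonant and the weights satisfy \eqref{orth}. We fix a finite family $\psi_i\in H$, taken empty if $p<\infty$, and write
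\[
\|w\|_*=\|w\|_{-1}+\sum_i|\ip w{\psi_i}| .
\]

\subsection{Linear result}
We first show that the control can emit waves whose stress is a given $\Sigma$ of the form found in Lemma \ref{cone}, and that these waves barely affect the outputs.

\begin{lemma}\label{waves}
Let $\chi_1,\dots,\chi_M\in C_c^\infty(0,T')$ be real, and let $\Sigma=\sum_m\chi_m^2s_m$. There are real $f_n\in C_c^\infty(0,T')$ and $z_n\in C_c^\infty((0,T');D(A))$ with $\Pi z_n=0$ such that, as $n\to\infty$:
\begin{itemize}
\item[(a)] $|f_n|_\beta\to0$;
\item[(b)] $\|z_n(t)\|^2\to2L\sum_m\chi_m(t)^2$ uniformly in $t$;
\item[(c)] $\cL z_n-f_ng\to0$ and $\frac12z_n^2-\Sigma\to0$ in $C(H^{-1})$;
\item[(d)] $uz_n\to0$ in $C(H^{-1})$ for each $u\in C(H)$, and $\ip{z_n}\psi\to0$ uniformly in $t$ for each $\psi\in H$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: detuning.} Let $E_n=\lambda_nG_{k_n}$, so that $E_n\to L-x$ uniformly. For fixed $\kappa$, integration by parts gives, uniformly in $x$,
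\begin{equation}\label{detune}
\lambda_nG_{k_n+\kappa}(x)=E_n(x)e^{-i\kappa x}-i\kappa\int_x^LE_n(y)e^{-i\kappa y}dy\longrightarrow\int_x^Le^{-i\kappa y}dy .
\end{equation}
Choose $M$ subsequences $(k_{n,m},\lambda_{n,m})_n$ of $(k_n,\lambda_n)_n$, $1\le m\le M$, with $k_{n,m+1}\ge2k_{n,m}$. Define
\[
\ell_{n,m}=k_{n,m}+\kappa_m,\qquad \sigma_{n,m}=\sqrt2\,\kappa_m\lambda_{n,m}\tau'(\ell_{n,m}),\qquad W_{n,m}=\sigma_{n,m}\Phi_{\ell_{n,m}},
\]
and $a_m(x)=\sqrt2\,\kappa_m\int_x^Le^{-i\kappa_my}dy$. Note that $|a_m|^2=4s_m$. We have $\lambda_{n,m}/\ell_{n,m}\to0$, and $\lambda_{n,m}G_{\ell_{n,m}}(0)$ is bounded by \eqref{detune}. Hence Lemma \ref{resolvent} and \eqref{detune} give
\begin{equation}\label{Wn}
\|W_{n,m}-a_me^{i\ell_{n,m}x}\|\to0 .
\end{equation}
In particular, $W_{n,m}$ is bounded in $H$ and tends to $0$ in $H^{-1}$.

\emph{Step 2: the waves.} With $\tau_{n,m}=\tau(\ell_{n,m})$, put
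\[
f_n=\re\sum_m\chi_m(t)\sigma_{n,m}e^{i\tau_{n,m}t},\qquad \zeta_n=\re\sum_m\chi_m(t)e^{i\tau_{n,m}t}W_{n,m}.
\]
We check (a)--(d) with $\zeta_n$ in place of $z_n$.

The $m$-th term of $f_n$ is bounded by $C|\sigma_{n,m}|$. By integration by parts, its primitive is bounded by $C|\sigma_{n,m}|/\tau_{n,m}$. Interpolating, we obtain (a):
\[
|f_n|_\beta\le C\sum_m|\sigma_{n,m}|\tau_{n,m}^{\beta-1}\le C\sum_m|\lambda_{n,m}|k_{n,m}^{5\beta-1}\to0 .
\]

The equation for $\Phi_k$ gives $\cL\zeta_n-f_ng=\re\sum_m\chi_m'e^{i\tau_{n,m}t}W_{n,m}$, which tends to $0$ in $C(H^{-1})$. Next we expand the square of $\zeta_n$, using \eqref{Wn} and $|a_m|^2=4s_m$. Up to an error that tends to $0$ in $C(L^1)$, the function $\frac12\zeta_n^2-\Sigma$ is a sum of a fixed number of terms $c_n(t)a(x)e^{i\xi_nx}$. In each of them $c_n$ is uniformly bounded, $a$ is smooth and independent of $n$, and $\xi_n$ is either $\pm(\ell_{n,m}+\ell_{n,m'})$, or $\ell_{n,m}-\ell_{n,m'}$ with $m\ne m'$. Since $|\xi_n|\to\infty$, these terms tend to $0$ in $C(H^{-1})$, and their integrals over $(0,L)$ tend to $0$ uniformly in $t$. As $\int_0^Ls_m\,dx=L$, this proves (b) and (c).

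The sequence $\zeta_n$ is bounded in $C(H)$ and tends to $0$ in $C(H^{-1})$. This gives (d) for $u\in C([0,T];C^1[0,L])$ and $\psi\in H^1_0$. The general case follows by density and \eqref{emb}.

\emph{Step 3: the outputs.} By \eqref{L} and the orthogonality \eqref{orth},
\[
\frac d{dt}\ip{\zeta_n}{\omega_j}=\ip{\zeta_n}{P\omega_j}+\ip{\cL\zeta_n-f_ng}{\omega_j}\to0\quad\text{uniformly in }t.
\]
Thus $\Pi\zeta_n\to0$ in $C^1([0,T];D(A))$, and $z_n=\zeta_n-\Pi\zeta_n$ has all the required properties.
\end{proof}

\subsection{Nonlinear result}
The next lemma is one step of the iteration. It trades a stress $R$ for a smooth control and a smaller stress $\tilde R$.

\begin{lemma}\label{step}
There is $C_0\ge1$ with the following property. Let $u\in C(H)$, $0<T'<T''\le T$, $\delta>0$, $M\in\mathbb N$, and $R\in\cE_p(T';L^1)$ with $\|R\|_p\le\delta$. Then there are $w\in\cE_\infty(T'';H)$, $f\in C_c^\infty(0,T')$ and $\tilde R\in\cE_p(T'';L^1)$ such that
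\[
\Pi w=0,\qquad \cN_u(w)=fg+(R-\tilde R)_x,
\]
and
\begin{align}
\|\tilde R\|_p&\le C_0M^{-1/2}\delta\,\big((T''-T')^{-1}+\|u\|_{L^{2p}(H)}+\delta\big),\label{s1}\\
\|w\|_{L^{2p}(H)}&\le C_0\big((M\delta)^{1/2}+\delta\big),\label{s2}\\
\max_t\|w(t)\|_*+|f|_\beta&\le C_0M^{-1/2}\delta.\label{s3}
\end{align}
\end{lemma}

\begin{proof}
In this proof, $C$ is independent of $u$, $T'$, $T''$, $\delta$, $M$ and $R$. Take $\Sigma$ from Lemma \ref{cone}, and apply Lemma \ref{corr} to $F=(R-\Sigma)_x$. We obtain $v$ and $r$ with $\|v\|_{C(H)}\le CM^{-1/2}\delta$ and
\begin{equation}\label{e1}
\cN_u(v)=(R-\Sigma-\bar R)_x,\qquad \bar R=r-uv-\tfrac12v^2 .
\end{equation}
The stress $\bar R$ belongs to $\cE_p(T'';L^1)$ and satisfies \eqref{s1} with $C$ in place of $C_0$.

Now keep $\Sigma$ and $v$ fixed, and take $f_n$ and $z_n$ from Lemma \ref{waves}. Then
\begin{equation}\label{e2}
\cN_{u+v}(z_n)=f_ng+\Sigma_x-F_n,
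\end{equation}
where
\[
F_n=f_ng-\cL z_n-\big((u+v)z_n+\tfrac12z_n^2-\Sigma\big)_x .
\]
The force $F_n$ has compact support in $(0,T')$, and it tends to $0$ in $C(H^{-2})$ by (c) and (d). Lemma \ref{corr}, applied to $F_n$, gives $v_n$ and $r_n$ with $\|v_n\|_{C(H)}+\|r_n\|_p\to0$ and
\begin{equation}\label{e3}
\cN_{u+v+z_n}(v_n)=F_n-(\bar R_n)_x,\qquad \bar R_n=r_n-(u+v+z_n)v_n-\tfrac12v_n^2 .
\end{equation}
Since $z_n$ is bounded in $C(H)$, we have $\bar R_n\to0$ in $\cE_p(T'';L^1)$.

Set $w=v+z_n+v_n$, $f=f_n$ and $\tilde R=\bar R+\bar R_n$. By \eqref{add}, the sum of \eqref{e1}, \eqref{e2} and \eqref{e3} is the required equation. Lemmas \ref{waves} and \ref{cone} give
\[
\lim_n\|z_n\|_{L^{2p}(H)}^2=2L\Big\|\sum_m\chi_m^2\Big\|_{L^p}\le CM\delta,\qquad \max_t\|z_n(t)\|_*+|f_n|_\beta\to0 .
\]
The right-hand sides of \eqref{s1}--\eqref{s3} are positive and do not depend on $n$. So the three bounds hold for large $n$, with a constant $C_0$ that depends only on $C$.
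\end{proof}

Iterating this step removes the stress completely.

\begin{proposition}\label{iter}
Let $U\in C(H)$, $R\in L^p(L^1)$ and $\eps>0$. If $p=\infty$, assume that $R\in C(L^1)$ and $R(0)=0$. Then there are $w\in\cY_p$ and $f\in\cU_\beta$ such that
\[
\cN_U(w)=fg+R_x,\qquad w(0)=0,\qquad \Pi w=0,\qquad \max_t\|w(t)\|_*+|f|_\beta<\eps .
\]
The pair $(f,w)$ is the limit in $\cU_\beta\times\cY_p$ of pairs $(f^n,w^n)\in C^\infty[0,T]\times C(H)$ satisfying
\begin{equation}\label{approx}
w^n(0)=0,\qquad \cN_U(w^n)=f^ng+(R-R^n)_x,\qquad \|R^n\|_p\to0 .
\end{equation}
If, in addition,
\begin{equation}\label{flat}
\|R(t)\|_{L^1(0,L)}=O((T-t)^3)\quad\text{as }t\to T,
\end{equation}
then we can also require that $w(T)=0$ and $f^n\in C_c^\infty(0,T)$.
\end{proposition}

\begin{proof}
It suffices to treat the case \eqref{flat}. Indeed, in general we can work on $[0,T+2]$ and restrict the result to $[0,T]$. For $t>T$ we then set $U(t)=U(T)$, together with $R(t)=0$ if $p<\infty$, or $R(t)=(T+1-t)_+R(T)$ if $p=\infty$.

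\emph{Step 1: decomposition of $R$.} Let $T_n=T(1-2^{-n-1})$ for $n\ge-1$. For $n\ge0$, choose a continuous $\theta_n:[0,T]\to[0,1]$ equal to $1$ on $[0,T_{n-1}]$ and to $0$ on $[T_n,T]$. Put $\theta_{-1}=0$ and
\[
D_n=(\theta_n-\theta_{n-1})R\in\cE_p(T_n;L^1),\qquad n\ge0 .
\]
For $n\ge1$, $D_n$ is supported in $[T_{n-2},T_n]$. By \eqref{flat}, there is $\delta_0>0$ such that
\[
\|D_n\|_p\le\delta_n/2\quad\text{for all }n\ge0,\qquad\text{where }\delta_n=8^{-n}\delta_0 .
\]
Fix $\Lambda\ge16C_0$ with $2C_0\delta_0/\Lambda<\eps$.

\emph{Step 2: induction.} Start with $U_0=U$ and $R_0=D_0$. Suppose that $U_n\in C(H)$ and $R_n\in\cE_p(T_n;L^1)$ have been defined, with $\|R_n\|_p\le\delta_n$. Put
\[
K_n=1+4/T+\delta_0+\|U_n\|_{L^{2p}(H)},\qquad M_n=\lceil(\Lambda2^nK_n)^2\rceil .
\]
Apply Lemma \ref{step} to $U_n$, $T_n$, $T_{n+1}$, $\delta_n$, $M_n$ and $R_n$, and call the result $w_n$, $f_n$, $\tilde R_n$. Define
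\[
U_{n+1}=U_n+w_n,\qquad R_{n+1}=\tilde R_n+D_{n+1}\in\cE_p(T_{n+1};L^1).
\]
Since $(T_{n+1}-T_n)^{-1}=2^n\cdot4/T$, the last factor in \eqref{s1} is at most $2^nK_n$. Hence $\|\tilde R_n\|_p\le C_0\delta_n/\Lambda\le\delta_{n+1}/2$. So $\|R_{n+1}\|_p\le\delta_{n+1}$, and the induction continues.

\emph{Step 3: convergence.} By \eqref{s2},
\[
\|w_n\|_{L^{2p}(H)}\le C_0\big(2\Lambda2^nK_n\delta_n^{1/2}+\delta_n\big)\le C_12^{-n/2}K_n,
\]
with $C_1$ independent of $n$. Thus $K_{n+1}\le(1+C_12^{-n/2})K_n$. It follows that $K_n$ is bounded and that $\sum_n\|w_n\|_{L^{2p}(H)}<\infty$. By \eqref{s3},
\[
\sum_n\big(\max_t\|w_n(t)\|_*+|f_n|_\beta\big)\le2C_0\delta_0/\Lambda<\eps .
\]
Therefore the partial sums $w^n=w_0+\dots+w_n$ and $f^n=f_0+\dots+f_n$ converge in $\cY_p$ and $\cU_\beta$, to limits $w$ and $f$. Convergence in $C(H^{-1})$ gives $w(0)=w(T)=0$ and $\Pi w(t)=0$ for every $t$.

Finally, by \eqref{add},
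\[
\cN_U(w^n)=f^ng+\sum_{i=0}^n(R_i-\tilde R_i)_x=f^ng+(\theta_nR-\tilde R_n)_x .
\]
This is \eqref{approx} with $R^n=(1-\theta_n)R+\tilde R_n$. As $w^n\to w$ in $L^4(H)$, the quadratic terms converge in $L^2(L^1)$, and we can pass to the limit in \eqref{L}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $y\in C(H)$ be the solution of \eqref{eq} with zero control. By \eqref{weak}, $\ip y{\omega_j}\in\cT_\infty(\omega_j)$. Set
\[
V=\sum_{j=1}^N\big(\varphi_j-\ip y{\omega_j}\big)e_j,\qquad U=y+V .
\]
Then $U(0)=u_0$, and $U$ satisfies \eqref{IO}. Moreover $\cN(U)=\cN_y(V)=-R_x$, where
\begin{equation}\label{R}
R=-\int_0^x(V_t+PV)\,dx'-yV-\tfrac12V^2\in L^p(L^1).
\end{equation}
If $p=\infty$, then $R$ is continuous, and $R(0)=0$ because $V(0)=V_t(0)=0$.

Take $w$ and $f$ from Proposition \ref{iter}, and put $u=U+w\in\cY_p$. Then $u(0)=u_0$ and
\[
\cN(u)=\cN(U)+\cN_U(w)=fg .
\]
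Since $\Pi w=0$, the solution $u$ satisfies \eqref{IO}. The last assertion follows from \eqref{approx} and Lemma \ref{wp}(c), applied to $u^n=U+w^n$.
\end{proof}

\begin{remark}\label{nonhom}
Let $2\le p<\infty$, and let $Z\in C(H)$ solve the unforced linear equation with initial value $u_0$ and nonhomogeneous boundary data. Under the hypotheses of \cite[Lemma 3.1]{CS}, we have $\ip Z{\omega_j}\in W^{1,p}(0,T)$. The nonlinear problem with these boundary data asks for $u=Z+v$ with $v(0)=0$ and $\cL v+\frac12(u^2)_x=fg$. It is solved, together with \eqref{IO}, by $v=V+w$, where $w$ and $f$ come from Proposition \ref{iter} with
\[
V=\sum_j(\varphi_j-\ip Z{\omega_j})e_j,\qquad U=Z+V,\qquad R=-\int_0^x(V_t+PV)\,dx'-\tfrac12U^2 .
\]
\end{remark}

\begin{proof}[Proof of Theorem \ref{main2}]
We take $N=0$ and $p=\infty$.

\emph{Assertion 1.} We first find $\hat y\in C(H)$ such that
\[
\hat y(T)=U(T),\qquad \cN(\hat y)\in C(H),\qquad \|\cN(\hat y)(t)\|\le C(T-t)^3 .
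\]
If $U(T)$ is the final value of an uncontrolled solution, we take that solution. If $U(T)\in C_c^\infty(0,L)$, we take $\hat y=\sum_{i=0}^3(t-T)^ib_i$, where the functions $b_i\in C_c^\infty(0,L)$ are defined by
\[
b_0=U(T),\qquad (i+1)b_{i+1}=-Pb_i-\frac12\sum_{l=0}^i(b_lb_{i-l})_x,\quad i=0,1,2 .
\]

Let $y$ be the uncontrolled solution with $y(0)=u_0$. Choose a smooth $\theta(t)$ equal to $1$ near $0$ and to $0$ near $T$, and put $Y=\theta y+(1-\theta)\hat y$. Then
\[
\cN(Y)=(1-\theta)\cN(\hat y)+\theta'(y-\hat y)-\tfrac12\theta(1-\theta)\big((y-\hat y)^2\big)_x .
\]
The path $U-Y$ vanishes at $t=0$ and $t=T$. So there is $V\in C_c^\infty(Q_T)$ with $\max_t\|U-Y-V\|_*<\eps/2$. Integrating in $x$ as in \eqref{R}, we obtain
\[
\cN(Y+V)=\cN(Y)+\cN_Y(V)=-R_x,
\]
where $R\in C(L^1)$ vanishes near $t=0$ and satisfies \eqref{flat}. Apply Proposition \ref{iter} to $Y+V$, $R$ and $\eps/2$. Then $u=Y+V+w\in C(H)$ solves \eqref{eq}, satisfies \eqref{close}, and has $u(T)=U(T)$.

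\emph{Assertion 2.} Choose $u_T\in C_c^\infty(0,L)$ close to $U(T)$ in $H$. Apply the construction above, with $\eps/2$ in place of $\eps$, to the path $U(t)+\frac tT(u_T-U(T))$. By \eqref{approx} and Lemma \ref{wp}(c), the resulting solution is the limit in $C(H)$ of the solutions with controls $f^n\in C_c^\infty(0,T)$. For large $n$, the control $f^n$ has the required properties.
\end{proof}

\section{Sharpness of the assumptions}\label{S5}

\subsection{Linear result}
Suppose that $\cL z=fg$ and $z(0)=0$, with $f=\eta'\in\cU_0$. Then $Z(t)=\int_0^tz\,ds$ satisfies $\cL Z=\eta g$. By Lemma \ref{kato},
\begin{equation}\label{Z}
z=Z',\qquad Z(t)=\int_0^t\eta(s)e^{(t-s)A}g\,ds .
\end{equation}

\begin{proof}[Proof of Theorem \ref{sharp}, assertion 1]
Let $z=u-e^{tA}u_0$, $q_j=\ip z{\omega_j}$ and $h_j(t)=\ip{e^{tA}g}{\omega_j}$. Write $*$ for convolution on $(0,t)$. By \eqref{Z}, $1*q_j=h_j*\eta$, and hence
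\[
h_2*q_1=h_1*q_2 .
\]
This relation is preserved under uniform limits. If $h_1\not\equiv0$ on $[0,T]$, it excludes the pair $(q_1,q_2)=(0,t)$. If $h_1\equiv0$, then $q_1\equiv0$, which excludes the pair $(t,0)$. Adding the $C^1$ functions $\ip{e^{tA}u_0}{\omega_j}$ to the excluded pair gives the required targets.
\end{proof}

\begin{lemma}\label{compact}
Suppose that $\|G_k\|_{L^\infty}\le Ck^{-\alpha}$ for $k\ge1$, where $0\le\alpha\le1$, and let $\beta>(1-\alpha)/5$. Then \eqref{Z} defines a compact linear map $f\mapsto z$ from $\cU_\beta$ to $L^2(H)$.
\end{lemma}

\begin{proof}
Put $\beta_*=(1-\alpha)/5$. Lemma \ref{resolvent} gives $\|\Phi_k\|\le Ck^{-4-\alpha}$ for large $k$. For $s=1+i\tau(k)$, we have $(s-A)^{-1}g=\Phi_k-(s-A)^{-1}\Phi_k$. Also $\|(s-A)^{-1}\|\le1$ on the whole line $\re s=1$. Using complex conjugation for negative imaginary parts, we conclude that
\begin{equation}\label{mult}
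\|s(s-A)^{-1}g\|\le C|s|^{\beta_*},\qquad \re s=1 .
\end{equation}

Fix $\beta'\in(\beta_*,\beta)$. Extend $\eta$ by $\eta(2T-t)$ on $[T,2T]$, and by $0$ outside $[0,2T]$. The Laplace transform of the corresponding $Z'$ is $\hat\eta(s)\,s(s-A)^{-1}g$. By \eqref{mult} and Plancherel's theorem,
\[
\|z\|_{L^2(H)}\le C\|e^{-t}\eta\|_{H^{\beta_*}(\mathbb R)}\le C\|\eta\|_{C^{\beta'}[0,T]} .
\]
The embedding $C^\beta[0,T]\subset C^{\beta'}[0,T]$ is compact, which proves the lemma.
\end{proof}

\subsection{Nonlinear result}

\begin{proof}[Proof of Theorem \ref{sharp}, assertion 2]
Let $(f,u)$ and $(\tilde f,\tilde u)$ give the same first output, and put $w=u-\tilde u$. By \eqref{weak},
\[
(f-\tilde f)\ip g{\omega_1}=-\ip w{P\omega_1}-\tfrac12\ip{(u+\tilde u)w}{\omega_1'} .
\]
So $f-\tilde f\in L^2(0,T)$, and $|f-\tilde f|\le C(1+\|u+\tilde u\|)\|w\|$ almost everywhere. Applying Lemma \ref{kato} to $\cL w=(f-\tilde f)g-\frac12((u+\tilde u)w)_x$, we get
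\[
\|w(t)\|^2\le C\int_0^t(1+\|u+\tilde u\|)^2\|w\|^2ds .
\]
Hence $w=0$ and $f=\tilde f$. In particular, once $\varphi_1$ is given, at most one second target can be attained. The same argument applies to any weight that is not orthogonal to $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}, assertion 3]
For $m\in\mathbb N$, let $\mathcal B_m$ be the set of solutions $u$ that have a control $f\in\cU_\beta$ with $|f|_\beta+\|u\|_{L^4(H)}\le m$. For $u\in\mathcal B_m$, write
\[
u=e^{tA}u_0+z-v,\qquad v=\tfrac12\cS\big((u^2)_x\big).
\]
Then $\cL z=fg$ and $z(0)=0$. By Lemma \ref{compact}, $z$ stays in a compact subset of $L^2(H)$. By Lemma \ref{kato}, $v$ is bounded in $L^2(H^2_0)$, and so $v_t=-Pv+\frac12(u^2)_x$ is bounded in $L^2(H^{-3})$. The Aubin--Lions lemma now shows that $\mathcal B_m$ is relatively compact in $L^2(H)$.

Since $\ip g{\omega_1}=0$, the output $\varphi=\ip u{\omega_1}$ satisfies
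\[
\varphi'=\ip u{P\omega_1}+\tfrac12\ip{u^2}{\omega_1'} .
\]
The right-hand side defines a continuous map from $L^2(H)$ to $L^1(0,T)$. So, for $u\in\mathcal B_m$, the function $\varphi'$ lies in a fixed compact set $\mathcal K_m\subset L^1(0,T)$.

The set $\{\varphi\in\cT_p(\omega_1):\varphi'\in\mathcal K_m\}$ is closed in the complete metric space $\cT_p(\omega_1)$. If it had an interior point $\varphi$, it would contain $\varphi+\eps\int_0^t\sin(ns)\,ds$ for some $\eps>0$ and all $n$. This is impossible, because $\sin(nt)$ has no convergent subsequence in $L^1(0,T)$. The attained targets therefore lie in a countable union of closed sets with empty interior.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A. A. Agrachev and A. V. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. 7 (2005), 108--152.

\bibitem{AM} S. Ahamed and D. Mondal, \emph{Global controllability of the Kawahara equation at any time}, arXiv:2412.08353.

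\bibitem{BF} O. S. Balashov and A. V. Faminskii, \emph{On direct and inverse problems for odd-order systems of quasilinear evolution equations}, arXiv:2411.15810.

\bibitem{Bo} V. I. Bogachev, \emph{Gaussian Measures}, Math. Surveys Monogr. 62, Amer. Math. Soc., 1998.

\bibitem{CS} R. de A. Capistrano-Filho and L. S. de Sousa, \emph{Control results with overdetermination condition for higher order dispersive system}, arXiv:2103.08495.

\bibitem{CSG} R. de A. Capistrano-Filho, L. S. de Sousa and F. A. Gallego, \emph{Control of Kawahara equation with overdetermination condition: the unbounded cases}, arXiv:2110.08803.

\bibitem{Ch} M. Christ, \emph{Nonuniqueness of weak solutions of the nonlinear Schr\"odinger equation}, arXiv:math/0503366.

\bibitem{DS} C. De Lellis and L. Sz\'ekelyhidi Jr., \emph{Dissipative continuous Euler flows}, Invent. Math. 193 (2013), 377--407.

\bibitem{Fa} A. V. Faminskii, \emph{Controllability problems for the Korteweg--de Vries equation with integral overdetermination}, Differ. Equ. 55 (2019).

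\bibitem{GMPR} N. Gismondi, K. Ma, M. Pathak and A. F. Radu, \emph{Non-unique solutions to the periodic gKdV equation}, arXiv:2606.06916.

\bibitem{GG} O. Glass and S. Guerrero, \emph{On the controllability of the fifth-order Korteweg--de Vries equation}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009), 2181--2209.

\bibitem{Ha} G. H. Hardy, \emph{Weierstrass's non-differentiable function}, Trans. Amer. Math. Soc. 17 (1916), 301--325.

\bibitem{Ka} T. Kawahara, \emph{Oscillatory solitary waves in dispersive media}, J. Phys. Soc. Japan 33 (1972), 260--264.

\bibitem{LS} M. S. Longuet-Higgins and R. W. Stewart, \emph{Radiation stresses in water waves; a physical discussion, with applications}, Deep-Sea Res. 11 (1964), 529--562.

\bibitem{Na} J. Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math. 60 (1954), 383--396.

\bibitem{POV} A. I. Prilepko, D. G. Orlovsky and I. A. Vasin, \emph{Methods for Solving Inverse Problems in Mathematical Physics}, Marcel Dekker, New York, 2000.

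\bibitem{RT} M. Rissel and M. Tucsnak, \emph{Approximate tracking controllability of systems with quadratic nonlinearities}, arXiv:2511.12634.

\bibitem{ZZ} B.-Y. Zhang and X. Zhao, \emph{Control and stabilization of the Kawahara equation on a periodic domain}, Commun. Inf. Syst. 12 (2012).

\end{thebibliography}

\end{document}
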